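# A Characterization of Stable Exact Second-Order Cone Relaxations for Robust Convex Quadratic and Separable Polynomial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a robust convex polynomial constraint with affinely parameterized uncertainty has stable exact second-order cone programming relaxations, of any form, for every choice of its affine terms. These terms may involve additional variables. For convex *quadratic* and convex *separable* polynomial constraints with a convex compact uncertainty set, we show that this happens if and only if the uncertainty set is second-order cone representable and lies in a polytope on which the constraint is still convex. Under ellipsoidal uncertainty, a quadratic constraint qualifies exactly when its Hessian is congruent to the direct sum of a diagonal pencil and a pencil that is positive definite on the whole ellipsoid. The polytope condition ceases to be necessary for nonseparable quartics in two variables. For quadratic constraints, we also determine exactly the least number of second-order cone constraints, and the least order of linear matrix inequalities, that such relaxations require.

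**Keywords** Robust optimization · stable exact relaxation · second-order cone programming · ellipsoidal uncertainty set · semidefinite extension degree

**Mathematics Subject Classification (2010)** 90C22 · 90C25 · 90C46 · 14P10

## 1 Introduction

The cost of solving a robust counterpart depends heavily on the cones needed to express it [2, 4]. A second-order cone programming (SOCP) problem is usually much cheaper than a semidefinite programming (SDP) problem with a large matrix inequality. It is therefore useful to know which uncertain constraints can be handled exactly by SOCP.

Exact SDP relaxations are available for wide classes of robust SOS-convex polynomial problems, which include convex quadratic and convex separable ones [11]. Chuong and Vicente-Pérez [7] showed that, under spectrahedral uncertainty, their SDP relaxation is exact for all SOS-convex objectives precisely when a characteristic cone is closed. They called such exactness *stable*. Under ellipsoidal uncertainty, they obtained stable exact SOCP relaxations for three classes of quadratic constraints: separable constraints, affine constraints, and constraints sharing a certain Hessian. In each class, the structural hypothesis concerns only the quadratic terms.

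Other sufficient conditions for SOCP formulations include restricted ellipsoidal uncertainty [9], simultaneous diagonalizability [3], polyhedrality of the cone of convex Lagrange multipliers [16], and a scaled diagonally dominant form of SOS-convexity [17].

In the opposite direction, Fawzi [8] proved that the cone of positive semidefinite $(3\times3)$ matrices is not second-order cone representable. Averkov [1] and Saunderson [12] developed his argument into general obstructions based on neighborliness. Scheiderer gave an algebraic criterion for representability by matrix inequalities of a given order. He used it to find second-order cone representations of closed convex semialgebraic sets in the plane [14], and of compact ones with Nash-smooth, strictly positively curved boundary [15]. To our knowledge, no earlier work identifies the robust constraints that have exact SOCP relaxations, or finds the least size of these relaxations.

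In this work, we ask how much of the separability assumed in [7] is needed. We fix the nonlinear part of a constraint and its convex compact uncertainty set. We then require a stable exact relaxation for every choice of the affine terms, which may contain further variables. The relaxation may have any form, provided that the linear objective enters it affinely. Our contributions are as follows.

(i) For *quadratic* and for *separable* polynomial constraints, SOCP relaxations exist if and only if the uncertainty set is second-order cone representable and the constraint stays convex on some *polytope* containing it (Theorem 2.1). Under ellipsoidal uncertainty, a quadratic constraint passes this test if and only if it splits into a separable part and a part that is strictly convex in every scenario (Corollary 2.1). Some univariate quartic constraints fail the test.

(ii) The polytope condition is not necessary for nonseparable quartics in two variables (Theorem 2.2). Thus, in terms of degree and number of variables, it is necessary in exactly the quadratic and the univariate cases.

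(iii) For quadratic constraints, we give exact formulas for the least *number* of second-order cone constraints (Theorem 3.1) and the least *order* of linear matrix inequalities (Theorem 3.2). We also give an explicit SOCP relaxation that covers the three classes of [7] (Corollary 3.1).

Our lower bounds concern the whole class of problems with a given nonlinear part, and an individual member of the class may be simpler. They start from the factorization theorem of Gouveia, Parrilo and Thomas [10]. The idea of expanding a factorization at a generic point is borrowed from Scheiderer [13].

Section 2 characterizes the existence of stable exact SOCP relaxations. Section 3 determines the optimal size of relaxations for quadratic constraints, and Section 4 concludes the paper.

## 2 Stable Exact SOCP Relaxations for Classes of Parametric Robust Convex Polynomial Programs

We first fix the notation. The Euclidean norm is $\|\cdot\|$, and $\operatorname{conv}$, $\operatorname{cone}$ and $\operatorname{cl}$ denote the convex hull, the convex conical hull and the closure. We write $\mathbb S^k_+$ for the cone of positive semidefinite $(k\times k)$ matrices. A *second-order cone* is a set $\{(\tau,\xi)\mid\|\xi\|\le\tau\}$ of any dimension at least three.

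Let $K=K_1\times\dots\times K_N$, $N\ge0$, be a product of second-order cones and positive semidefinite cones. A set $S$ is *$K$-representable* if
$$S=\{y\mid \exists u:\ (y,u)\in\Pi,\ \mathcal A_l(y,u)\in K_l,\ l=1,\dots,N\}\tag{1}$$
for a polyhedron $\Pi$ and affine maps $\mathcal A_l$. Linear constraints are thus free of charge, and affine images and preimages of $K$-representable sets are $K$-representable. If all the $K_l$ are second-order cones, we call $S$ *SOC-representable*. Recall that $\mathbb S^2_+$ is isomorphic to a second-order cone, and that every second-order cone is representable over a power of $\mathbb S^2_+$ [4].

It is convenient to write the inequalities defining $\Pi$, together with the inequality $1\ge0$, as further constraints $\mathcal A_l(y,u)\in K_l:=\mathbb R_+$, $l=N+1,\dots,N'$. We denote by $S^+$ the cone of affine functions that are nonnegative on $S$. The next lemma is a standard consequence of conic duality (cf. [10] and [14, Section 1]).

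**Lemma 2.1** *Let $S\neq\emptyset$ be given by (1), and let $L$ be the affine hull of the feasible pairs $(y,u)$. An affine function $\ell$ belongs to $S^+$ if and only if there exist $B_l\in K_l$ such that*
$$\ell(y)=\sum_{l=1}^{N'}\langle B_l,\mathcal A_l(y,u)\rangle\quad\text{for all }(y,u)\in L.\tag{2}$$
*In particular, $S^+$ is $K$-representable.*

*Proof* Sufficiency follows from the self-duality of the cones $K_l$. For necessity, let $K^0$ be the smallest face of $K_1\times\dots\times K_{N'}$ that contains the images of all feasible pairs under $\mathcal A:=(\mathcal A_l)_l$. Then $\mathcal A(L)$ lies in the span of $K^0$ and meets the relative interior of $K^0$. Moreover, $K^0$ is self-dual in its span. Conic duality [4] gives (2) with $B\in K^0$, up to a nonnegative constant, which the constraint $1\ge0$ absorbs. Finally, (2) is a finite system of linear equations in $(\ell,B)$. □

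**Parametric robust convex polynomial problems.** Let $\mathcal V\subset\mathbb R^q$ be nonempty, convex and compact. Let $G:=(g^0,\dots,g^q)$ be a vector of polynomials on $\mathbb R^n$ such that
$$g(x,v):=g^0(x)+\sum_{i=1}^q v_ig^i(x)$$
is convex in $x$ for each $v\in\mathcal V$. With the pair $(g,\mathcal V)$ we associate all the problems
$$\inf_{\xi=(x,y)\in\mathbb R^n\times\mathbb R^p}\{c^\top\xi\mid g(x,v)+a(v)^\top\xi+b(v)\le0,\ \forall v\in\mathcal V\},\tag{P}$$
where $p\ge0$ and the maps $a,b$ are affine.

**Definition 2.1** A nonempty feasible set $F$ has a *stable exact relaxation over $K$* if there is a $K$-representable set $S$ such that
$$\inf\{c^\top\xi\mid\xi\in F\}=\max\{t\mid(c,t)\in S\}\quad\text{for all }c,\tag{3}$$
where $\max\emptyset:=-\infty$. The pair $(g,\mathcal V)$ *admits stable exact relaxations over $K$* if every nonempty feasible set of a problem (P) has one. We speak of *SOCP relaxations* when $K$ is a product of second-order cones.

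For linear objectives, the SDP and SOCP relaxations of [7] have the form (3). Put $\Lambda:=\operatorname{cone}(\{1\}\times\mathcal V)$, which is a closed cone, and define
$$\mathcal E:=\{(x,z)\in\mathbb R^n\times\mathbb R^{1+q}\mid g(x,v)\le(1,v)^\top z,\ \forall v\in\mathcal V\},$$
$$\mathcal N:=\{(w,c,s)\in\Lambda\times\mathbb R^n\times\mathbb R\mid w^\top G(x)+c^\top x+s\ge0,\ \forall x\in\mathbb R^n\}.$$
The set $\mathcal E$ is the feasible set of one problem (P), and this problem satisfies the Slater condition. The cone $\mathcal N$ consists of the certificates used in [7, Theorem 2.1].

**Proposition 2.1** *For a given $K$, the following statements are equivalent:*

(i) *The pair $(g,\mathcal V)$ admits stable exact relaxations over $K$.*

(ii) *The set $\mathcal E$ is $K$-representable.*

(iii) *The cone $\mathcal N$ is $K$-representable.*

*These statements imply that $\mathcal V$ is $K$-representable. Moreover, $\mathcal V$ is $K$-representable if and only if $\Lambda$ is.*

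*Proof* Let $F$ be nonempty, closed and convex. If $F$ is $K$-representable, then (3) holds with $S:=\{(c,t)\mid c^\top\xi-t\ge0\text{ on }F\}$, which is $K$-representable by Lemma 2.1. Conversely, (3) gives
$$F=\{\xi\mid c^\top\xi-t\ge0,\ \forall(c,t)\in S\}.$$
This is an affine preimage of $S^+$, so $F$ is $K$-representable. Every feasible set of (P) is an affine preimage of $\mathcal E$, and so (i) and (ii) are equivalent.

We have $\mathcal E=\{(x,z)\mid z-G(x)\in\Lambda^*\}$, where $\Lambda^*$ is the dual cone. Hence $w^\top z+c^\top x+s$ is nonnegative on $\mathcal E$ exactly when $(w,c,s)\in\mathcal N$. Thus $\mathcal N=\mathcal E^+$, and $\mathcal E$ is an affine preimage of $\mathcal N^+$. Lemma 2.1 now gives the equivalence of (ii) and (iii).

Finally, $\Lambda$ is a projection of $\mathcal N$, and $\mathcal V$ is a slice of $\Lambda$. Also, $\Lambda^*=\mathcal V^+$, and $\Lambda$ is a slice of $(\Lambda^*)^+$. □

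The proof does not use attainment in (3) to derive (ii). Our lower bounds therefore remain valid with a supremum in place of the maximum.

Suppose now that $\mathcal E$ is given in the form (1). By semialgebraic choice [5], there is a semialgebraic map $u(\cdot)$ such that $(x,G(x),u(x))$ is feasible for every $x$. We put
$$A_l(x):=\mathcal A_l(x,G(x),u(x))\in K_l.$$
For $a\in\mathbb R^n$ and $v\in\mathbb R^q$, let
$$\ell_{a,v}(x,z):=(1,v)^\top z-g(a,v)-\nabla_xg(a,v)^\top(x-a),$$
$$\Delta(x,a,v):=\ell_{a,v}(x,G(x))=g(x,v)-g(a,v)-\nabla_xg(a,v)^\top(x-a).$$
Both expressions are affine in $v$.

**Lemma 2.2** *Fix $a\in\mathbb R^n$. A point $v\in\mathbb R^q$ belongs to $\mathcal V$ if and only if there exist $B_l\in K_l\cap A_l(a)^\perp$ such that $\ell_{a,v}=\sum_l\langle B_l,\mathcal A_l\rangle$ on $L$. In that case,*
$$\Delta(x,a,v)=\sum_{l=1}^{N'}\langle B_l,A_l(x)\rangle\quad\text{for all }x\in\mathbb R^n.\tag{4}$$

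*Proof* Since $\mathcal E^+=\mathcal N$, the function $\ell_{a,v}$ is nonnegative on $\mathcal E$ if and only if $v\in\mathcal V$. Apply Lemma 2.1 and evaluate at $(x,G(x),u(x))$ to get (4). At $x=a$, the left-hand side vanishes and all the terms on the right are nonnegative. Hence each of them is zero. □

Assume that $K$ is a product of second-order cones. Partition $\mathbb R^n$ into finitely many *parts* according to the index set $\{l\mid A_l(x)=0\}$, and let $J$ be the part containing $a$.

If $A_l(a)\ne0$, then $K_l\cap A_l(a)^\perp=\mathbb R_+n_l$ for some $n_l\in K_l$. The vector $n_l$ may be zero, and it is zero when $K_l=\mathbb R_+$. If $A_l(a)=0$, then $A_l$ vanishes on $J$, and we set $n_l:=0$. The functions $\psi_l(x):=\langle n_l,A_l(x)\rangle$ are nonnegative, vanish at $a$, and do not depend on $v$. By (4), for each $v\in\mathcal V$ there is $\beta\in\mathbb R^{N'}_+$ with
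$$\Delta(x,a,v)=\sum_{l=1}^{N'}\beta_l\psi_l(x)\quad\text{for all }x\in J.\tag{5}$$

**Lemma 2.3** *Let $\mathcal E$ be SOC-representable. For each part $J$ and each $a\in\operatorname{cl}J$, there is a polytope $P\supset\mathcal V$ such that $\Delta(x,a,v)\ge0$ for all $x\in J$ and $v\in P$.*

*Proof* Fix a cube $T\supset\mathcal V$. For $a\in J$, consider the pairs $(v,\beta)\in T\times\mathbb R_+^{N'}$ that satisfy (5). They form a polyhedron defined by $N'+2q$ inequalities in an affine subspace. This polyhedron has at most $r:=2^{N'+2q}$ nonempty faces. Its projection $P_a$ onto the $v$-space has the required property. It also has at most $r$ vertices, because the preimage of a vertex is a face.

For $a\in\operatorname{cl}J$, take $a_k\to a$ with $a_k\in J$, and write $P_{a_k}=\operatorname{conv}\{p_{k1},\dots,p_{kr}\}\subset T$. Along a subsequence, $p_{kj}\to p_j$ for each $j$. Then $P:=\operatorname{conv}\{p_1,\dots,p_r\}$ contains $\mathcal V$. By continuity, $\Delta(x,a,p_j)\ge0$ for each $x\in J$. □

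We call $g$ *quadratic* if all the $g^i$ have degree at most two, and we then write
$$M(v)=M^0+\sum_{i=1}^qv_iM^i:=\tfrac12\nabla_x^2g(x,v).$$
We call $g$ *separable* if $g(x,v)=\sum_{k=1}^n\varphi_k(x_k,v)$, where each $\varphi_k$ is polynomial in $x_k$ and affine in $v$.

**Theorem 2.1 (Characterization of stable exact SOCP relaxations)** *Let $g$ be quadratic or separable. Then, the following statements are equivalent:*

(i) *The pair $(g,\mathcal V)$ admits stable exact SOCP relaxations.*

(ii) *The set $\mathcal V$ is SOC-representable, and there is a polytope $P\supset\mathcal V$ such that $g(\cdot,v)$ is convex for all $v\in P$.*

*Proof* [(ii) ⇒ (i)] Let $P=\operatorname{conv}\{p_1,\dots,p_r\}$ and $f_j:=g(\cdot,p_j)$. The epigraph of $f_j$ is SOC-representable. This is classical in the quadratic case. In the separable case, it follows from Scheiderer's theorem that every closed convex semialgebraic subset of $\mathbb R^2$ is SOC-representable [14, Theorem 0.1]. By Lemma 2.1, the cones
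$$\mathcal N_j:=\{(\lambda,c,s)\mid\lambda\ge0,\ \lambda f_j(x)+c^\top x+s\ge0,\ \forall x\}$$
are SOC-representable. By Proposition 2.1, it suffices to show that
$$\mathcal N=\Big\{\sum_{j=1}^r\big(\lambda_j(1,p_j),c_j,s_j\big)\ \Big|\ (\lambda_j,c_j,s_j)\in\mathcal N_j,\ \sum_{j=1}^r\lambda_j(1,p_j)\in\Lambda\Big\}.$$

The inclusion $\supset$ is clear. For the other one, let $(w,c,s)\in\mathcal N$ and write $w=\sum_j\lambda_j(1,p_j)$ with $\lambda_j\ge0$. The polynomial $\sum_j\lambda_jf_j+c^\top x+s$ is nonnegative and is quadratic or separable. It therefore attains its minimum $\gamma\ge0$ at some point $a$. Put
$$c_j:=-\lambda_j\nabla f_j(a),\qquad s_j:=\lambda_j\big(\nabla f_j(a)^\top a-f_j(a)\big)+\gamma/r.$$
Then $(\lambda_j,c_j,s_j)\in\mathcal N_j$ by convexity, and we have $\sum_jc_j=c$ and $\sum_js_j=s$.

[(i) ⇒ (ii)] By Proposition 2.1, both $\mathcal V$ and $\mathcal E$ are SOC-representable.

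Let $g$ be quadratic. As there are finitely many parts, the closure of some part $J$ contains an open ball. Let $a$ be its center, and take $P$ from Lemma 2.3. For $v\in P$, the function $\Delta(x,a,v)=(x-a)^\top M(v)(x-a)$ is nonnegative on this ball. Hence $M(v)\succeq0$.

Now let $g$ be separable. Setting all coordinates of $x$ but $x_k$ to zero, and translating $z$, turns $\mathcal E$ into the corresponding set for $(\varphi_k,\mathcal V)$. A finite intersection of polytopes is a polytope, so we may assume that $n=1$. Primes will denote derivatives in $x$.

Fix $a\in\mathbb R$. Some part $J$ contains a sequence strictly decreasing to $a$. Take $P$ from Lemma 2.3, and let $p$ be a vertex of $P$. The polynomial $\Delta(\cdot,a,p)$ is either zero or equal to $\theta(x-a)^m$ plus higher powers of $x-a$, with $m\ge2$ and $\theta\ne0$. In the latter case, its nonnegativity on $J$ forces $\theta>0$. In both cases, $g''(x,p)\ge0$ on some interval $[a,a+\varepsilon]$ with $\varepsilon>0$. Since $P$ has finitely many vertices and $g''$ is affine in $v$, we obtain $g''\ge0$ on $[a,a+\varepsilon]\times P$ for a suitable $\varepsilon>0$. Argue symmetrically to the left of $a$, and intersect the two polytopes. This gives a neighborhood $U_a$ of $a$ and a polytope $P^a\supset\mathcal V$ with $g''\ge0$ on $U_a\times P^a$.

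Next, some part $J$ is unbounded above. Take any $a\in J$ and the corresponding $P$. For a vertex $p$, the polynomial $\Delta(\cdot,a,p)$ is either zero or has degree at least two and a positive leading coefficient. Hence $g''\ge0$ on $[R,+\infty)\times P$ for some $R$. The same reasoning applies at $-\infty$.

Finitely many of these neighborhoods cover the compact set $[-\infty,+\infty]$. The intersection of the corresponding polytopes satisfies (ii). □

**Remark 2.1** We add two comments on the theorem.

(a) No constraint qualification appears in it. When the characteristic cone of a particular problem (P) is not closed, the relaxation supplied by Proposition 2.1 need not be the Lagrangian one of [7].

(b) Exponential and power cones do not remove the need for the polytope. Indeed, allow some $K_l$ to be arbitrary closed convex cones of dimension at most three, and replace each of them by the corresponding factor of $K^0$, viewed in its span. Lemmas 2.1 and 2.2 then hold with $B_l$ in the dual cones, which again have dimension at most three. For $A_l(a)\neq0$, the cone $K_l^*\cap A_l(a)^\perp$ has dimension at most two, so it has at most three generators. Thus (5) holds with at most $3N'$ functions. The rest of the construction of $P$ is unchanged, since it does not use the semialgebraicity of $u(\cdot)$.

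**Ellipsoidal uncertainty.** An affine change of $v$ turns any ellipsoid with nonempty interior into the unit ball. In this case, the polytope condition can be tested along tangent directions.

**Lemma 2.4** *Let $\mathcal V$ be the unit ball, and let $W\supset\mathcal V$ be convex. There is a polytope $P$ with $\mathcal V\subset P\subset W$ if and only if, for each unit vector $\bar v$ and each $u\perp\bar v$, one has $\bar v+\varepsilon u\in W$ for some $\varepsilon>0$.*

*Proof* If $P$ exists, each nontrivial defining inequality of $P$ that is active at $\bar v$ is a multiple of $\bar v^\top v\le1$. Hence $\bar v+\varepsilon u\in P$ for small $\varepsilon$.

Conversely, let $(u_j)$ be a basis of $\bar v^\perp$, and choose $\varepsilon>0$ with $\bar v\pm\varepsilon u_j\in W$ for all $j$. The convex hull of these points, $\bar v$ and $0$ lies in $W$. It contains a neighborhood of $\bar v$ in the unit sphere. Finitely many such polytopes cover the sphere, and we take $P$ to be their convex hull. □

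**Corollary 2.1 (Quadratic constraints with ellipsoidal uncertainty)** *Let $g$ be quadratic, and let $\mathcal V$ be the unit ball. Then, the following statements are equivalent:*

(i) *The pair $(g,\mathcal V)$ admits stable exact SOCP relaxations.*

(ii) *For each unit vector $\bar v$ and each $u\perp\bar v$, one has $\ker M(\bar v)\subset\ker\sum_iu_iM^i$.*

(iii) *There is an invertible matrix $T$ such that*
$$T^\top M(v)T=\begin{pmatrix}D(v)&0\\0&H(v)\end{pmatrix}\quad\text{for all }v,$$
*where $D(v)$ is diagonal and $H(v)\succ0$ for every $v\in\mathcal V$. Either block may be absent.*

*Proof* We use the elementary fact that $A\pm B\succeq0$ implies $\ker A\subset\ker B$.

[(i) ⇒ (ii)] Theorem 2.1 and Lemma 2.4 give $M(\bar v)\pm\varepsilon\sum_iu_iM^i\succeq0$ for some $\varepsilon>0$, and (ii) follows.

[(ii) ⇒ (iii)] Since $M^0\pm M^i\succeq0$, all the $M^i$ vanish on $\ker M^0$. After a congruence and the removal of a zero block, we may assume that $M^0=I$. Let $Z$ be the span of the common eigenvectors of $M^1,\dots,M^q$. It has an orthonormal basis of common eigenvectors, and $Z^\perp$ is invariant under all the $M^i$. It remains to show that $M(v)$ is positive definite on $Z^\perp$ for all $v\in\mathcal V$.

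Otherwise, $M(\bar v)x=0$ for some $\bar v\in\mathcal V$ and some nonzero $x\in Z^\perp$. The inequality $M(\bar v)\succeq(1-\|\bar v\|)I$ forces $\|\bar v\|=1$. We have $\sum_i\bar v_iM^ix=-x$, while (ii) gives $\sum_iu_iM^ix=0$ for all $u\perp\bar v$. Hence $M^ix=-\bar v_ix$ for every $i$. So $x\in Z$, a contradiction.

[(iii) ⇒ (i)] By compactness, $H\succ0$ on a neighborhood of $\mathcal V$, and hence on some polytope containing $\mathcal V$. Intersect this polytope with the polyhedron $\{v\mid D(v)\succeq0\}$, and apply Theorem 2.1. □

**Example 2.1** Let $\mathcal V$ be the unit disc.

(a) For $\delta\ge0$ and $\varepsilon^2\le1/2$, consider
$$g(x,v):=(1+\delta+v_1)x_1^2+2\varepsilon v_2x_1x_2+x_2^2.$$
Since $v_2^2\le2(1+v_1)$ on $\mathcal V$, we have $\det M(v)\ge\delta$ there, and $g(\cdot,v)$ is convex. Stable exact SOCP relaxations exist if $\varepsilon=0$ or $\delta>0$. If $\delta=0$ and $\varepsilon\ne0$, then condition (ii) of Corollary 2.1 fails at $\bar v=(-1,0)$. Thus an arbitrarily weak coupling of the variables can rule out all such relaxations.

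(b) Consider $g(x,v):=x^4+v_1x^3+(1+v_2)x^2$ with $x\in\mathbb R$. It is convex in $x$ exactly when $3v_1^2\le8(1+v_2)$, which holds on $\mathcal V$ but fails at $(\varepsilon,-1)$ for $\varepsilon\ne0$. By Lemma 2.4 and Theorem 2.1, the pair does not admit stable exact SOCP relaxations. So the SOCP result for separable quadratics in [7, Theorem 3.1] has no analogue for separable quartics, although the epigraph in each single scenario is SOC-representable.

The next result shows that the hypothesis on $g$ in Theorem 2.1 cannot be dropped.

**Theorem 2.2 (Failure of the polytope condition for bivariate quartics)** *Let $\mathcal V:=\{v\in\mathbb R^2\mid v_1^2+v_2^2\le v_2\}$ and*
$$g(x,v):=x_1^4+x_1^2x_2^2+x_2^4+x_1^2-2v_1x_1x_2^2+v_2x_2^2.$$
*Then $g(\cdot,v)$ is convex for each $v\in\mathcal V$, and $(g,\mathcal V)$ admits stable exact SOCP relaxations. However, every polytope containing $\mathcal V$ contains a point $v$ for which $g(\cdot,v)$ is not convex.*

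*Proof* On the disc $\mathcal V$, we have $|v_1|\le1/2$ and $v_2\ge v_1^2$. Put
$$(\phi_1,\dots,\phi_6):=\big(x_1^2+\tfrac12x_2^2,\ \ x_1-\tfrac12x_2^2,\ \ x_1+\tfrac12x_2^2,\ \ x_2^2,\ \ x_1,\ \ x_2\big)$$
and $(\theta_1,\dots,\theta_4):=(1,\ \frac12+v_1,\ \frac12-v_1,\ \frac12)$. Then $g=\sum_{j=1}^4\theta_j\phi_j^2+v_2x_2^2$. The first-order Taylor remainder of $\phi^2$ at $a$ equals $(\phi(x)-\phi(a))^2$ plus $2\phi(a)$ times the remainder of $\phi$. Collecting terms, we find
$$\Delta(x,a,v)=\sum_{j=1}^6\theta_j\big(\phi_j(x)-\phi_j(a)\big)^2,\tag{6}$$
where
$$\theta_5:=2a_1^2+a_2^2,\qquad\theta_6:=(a_1-v_1)^2+2a_2^2+(v_2-v_1^2).$$
All the $\theta_j$ are nonnegative for $v\in\mathcal V$, so $g(\cdot,v)$ is convex.

Let $(w,c,s)\in\mathcal N$. If $w=0$, then $w^\top G+c^\top x+s$ is a nonnegative constant. If $w=\lambda(1,v)$ with $\lambda>0$, this polynomial is coercive. It then equals $\lambda\Delta(\cdot,a,v)+\gamma$, where $a$ is a minimizer and $\gamma\ge0$. By (6), it follows that $(w,c,s)\in\mathcal N$ if and only if $w\in\Lambda$ and
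$$w^\top G(x)+c^\top x+s\equiv\sum_{j=1}^6\big(1,\phi_j(x)\big)X_j\big(1,\phi_j(x)\big)^\top\quad\text{for some }X_j\in\mathbb S^2_+.$$
Hence $\mathcal N$ is SOC-representable, and Proposition 2.1 applies.

Finally, $\partial^2g/\partial x_2^2=2(x_1^2-2v_1x_1+v_2)$ on the line $x_2=0$. Convexity therefore requires $v_2\ge v_1^2$. The disc $\mathcal V$ is tangent to the $v_1$-axis at the origin, so every polytope containing it contains a point $(\varepsilon,0)$ with $\varepsilon>0$. □

## 3 Optimal Size of Stable Exact Relaxations for Parametric Robust Convex Quadratic Problems

Throughout this section, $g$ is quadratic. Its affine terms can be absorbed into the data $a,b$ of (P), so we take $g(x,v)=x^\top M(v)x$. All our relaxations come from the following observation.

**Lemma 3.1** *Let $H=\sum_lR_l^\top D_lR_l$ with $D_l\succeq0$. Then $x^\top Hx+c^\top x+s\ge0$ for all $x$ if and only if there exist $e_l$ and $\mu_l$ such that*
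$$\begin{pmatrix}D_l&e_l\\e_l^\top&\mu_l\end{pmatrix}\succeq0,\qquad c=2\sum_lR_l^\top e_l,\qquad s\ge\sum_l\mu_l.\tag{7}$$
*If $D_l=\lambda_lI$, the matrix inequality amounts to $\|(2e_l,\lambda_l-\mu_l)\|\le\lambda_l+\mu_l$.*

*Proof* For sufficiency, evaluate the $l$th matrix at $(R_lx,1)$ and sum over $l$. For necessity, write the polynomial as $(x-a)^\top H(x-a)+\gamma$ with $\gamma\ge0$, and take $e_l:=-D_lR_la$ and $\mu_l:=a^\top R_l^\top D_lR_la$. In the last assertion, both conditions say that $\lambda_l,\mu_l\ge0$ and $\|e_l\|^2\le\lambda_l\mu_l$. □

For the lower bounds, take any representation of $\mathcal E$. The maps $A_l$ are semialgebraic. Hence there is an open ball $U$ on which each $A_l$ is smooth, is either identically zero or nowhere zero, and has constant rank if it is matrix-valued [5].

**The number of second-order cones.** Let $\sigma(\mathcal V)$ be the least number of second-order cones in a representation of $\mathcal V$. It is $0$ for a polytope and $1$ for an ellipsoid of dimension at least two. Let $\rho$ be the least number of matrices $Q_l\succeq0$ such that
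$$M(v)\in\operatorname{cone}\{Q_1,\dots,Q_\rho\}\quad\text{for all }v\in\mathcal V.$$
Both numbers may be $+\infty$.

**Theorem 3.1 (Least number of second-order cones)** *Let $g$ be quadratic. The least number of factors in a product of second-order cones over which $(g,\mathcal V)$ admits stable exact relaxations is $\sigma(\mathcal V)+\rho$.*

*Proof* Suppose that both numbers are finite, and write $Q_l=R_l^\top R_l$. By Lemma 3.1, $(w,c,s)\in\mathcal N$ if and only if $w\in\Lambda$ and there exist $\lambda_l,e_l,\mu_l$ that satisfy $\sum_{i=0}^qw_iM^i=\sum_l\lambda_lQ_l$ and (7) with $D_l=\lambda_lI$. This system uses $\sigma(\mathcal V)$ cones for $\Lambda$ and $\rho$ further cones. Proposition 2.1 gives the upper bound.

Conversely, let $\mathcal E$ be represented with $N$ second-order cones, and fix $a\in U$. Put
$$I_0:=\{l\le N\mid A_l(a)=0\},\qquad I_1:=\{l\le N\mid A_l(a)\ne0\}.$$
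For $l\notin I_0$, the cone $K_l\cap A_l(a)^\perp$ is polyhedral. So Lemma 2.2 is a representation of $\mathcal V$ that uses only the second-order cones indexed by $I_0$. Hence $|I_0|\ge\sigma(\mathcal V)$.

The identity (5) holds on $U$, and $\psi_l=0$ for $l\notin I_1$. Each $\psi_l$ is smooth on $U$ and has a minimum at $a$, so $Q_l:=\frac12\nabla^2\psi_l(a)\succeq0$. Differentiating (5) twice at $a$ gives $M(v)=\sum_{l\in I_1}\beta_lQ_l$ for each $v\in\mathcal V$. Hence $|I_1|\ge\rho$, and so $N\ge\sigma(\mathcal V)+\rho$. □

We now write out the relaxation for several constraints and a quadratic objective. Let $\mathcal V_j\subset\mathbb R^{q_j}$, $j=1,\dots,m$, be unit balls, and let
$$g_j(x,v_j):=x^\top M_j(v_j)x+a_j(v_j)^\top x+b_j(v_j),$$
where the affine maps $M_j,a_j,b_j$ have coefficients $M_j^i,a_j^i,b_j^i$, $i=0,\dots,q_j$. Let $F$ be the robust feasible set. The characteristic cone of [7] is
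$$\widetilde C:=\operatorname{cone}\{(0_n,1)\cup\operatorname{epi}g_j^*(\cdot,v_j)\mid v_j\in\mathcal V_j,\ j=1,\dots,m\},$$
where the star denotes the conjugate in $x$.

**Corollary 3.1 (An explicit stable exact SOCP relaxation)** *Assume that $F\neq\emptyset$ and that all the matrices $M_j(v_j)$, $v_j\in\mathcal V_j$, lie in the cone generated by $R_l^\top R_l$, $l=1,\dots,N$. Then $\widetilde C$ is closed if and only if, for every $f(x):=\|R_0x\|^2+c^\top x$ that is bounded below on $F$, one has*
$$\begin{aligned}\inf_Ff=\max_{(w,\lambda,e,\mu)}\Big\{\sum_{j,i}w_j^ib_j^i-\sum_{l=0}^N\mu_l\ \Big|\ &R_0^\top R_0+\sum_{j,i}w_j^iM_j^i=\sum_{l=0}^N\lambda_lR_l^\top R_l,\\
&c+\sum_{j,i}w_j^ia_j^i=2\sum_{l=0}^NR_l^\top e_l,\\
&\|(2e_l,\lambda_l-\mu_l)\|\le\lambda_l+\mu_l,\ \ l=0,\dots,N,\\
&\|(w_j^1,\dots,w_j^{q_j})\|\le w_j^0,\ \ j=1,\dots,m\Big\}.\end{aligned}$$

*Proof* Write $g_j(\cdot,v_j)=g_j^0+\sum_iv_j^ig_j^i$, and consider the identity
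$$\inf_Ff=\max\Big\{t\ \Big|\ f+\sum_{j,i}w_j^ig_j^i-t\ge0\text{ on }\mathbb R^n,\ \ w_j\in\operatorname{cone}(\{1\}\times\mathcal V_j)\Big\}.$$
By [7, Theorem 2.1 and Remark 2.1(a)], it holds for all convex polynomials $f$ bounded below on $F$ when $\widetilde C$ is closed. Conversely, its validity for all such affine $f$ implies that $\widetilde C$ is closed. Now rewrite the nonnegativity constraint by means of Lemma 3.1, and eliminate $t$. □

The three classes in [7, Section 3] correspond to taking the coordinate rows as the $R_l$, to $N=0$, and to $N=1$, respectively. By Corollary 2.1 and Theorem 3.1, the hypothesis on the $M_j$ holds for some choice of the $R_l$ precisely when each $M_j$ has the form in Corollary 2.1(iii). In particular, it holds whenever all the constraints are strictly convex in every scenario.

The number of cones, however, can grow as strict convexity is lost. For $0<r<1$, let $\nu(q,r)$ be the least number of caps $\{u\mid u^\top p\ge r\}$, with $\|p\|=1$, that cover the unit sphere of $\mathbb R^q$. One has $\nu(2,r)=\lceil\pi/\arccos r\rceil$. For fixed $q\ge2$, a standard covering argument shows that $\nu(q,r)$ is of order $(1-r)^{-(q-1)/2}$ as $r\to1$.

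**Corollary 3.2 (The worst case under strict convexity)** *Let $\mathcal V$ be the unit ball of $\mathbb R^q$, $q\ge2$, and let $0<r<1$. If $M(v)\succeq(1-r)M^0$ on $\mathcal V$, then $(g,\mathcal V)$ admits stable exact relaxations with at most $1+\nu(q,r)$ second-order cones. Exactly this many are needed for $M(v)=I+r\sum_iv_i\Gamma_i$, where the $\Gamma_i$ are real symmetric matrices with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$.*

*Proof* The inclusion $r\mathcal V\subset\operatorname{conv}\{p_l\}$ is equivalent to $\max_lu^\top p_l\ge r$ for all unit vectors $u$. So $\nu(q,r)$ is the least number of points of $\mathcal V$ whose convex hull contains $r\mathcal V$.

The hypothesis says that $M(p/r)\succeq0$ for all $p\in\mathcal V$. Taking $Q_l:=M(p_l/r)$, we get $\rho\le\nu(q,r)$.

For the second assertion, note that $(\sum_iu_i\Gamma_i)^2=\|u\|^2I$, $\operatorname{tr}\Gamma_i=0$ and $\operatorname{tr}(\Gamma_i\Gamma_j)=n\delta_{ij}$. In particular, the hypothesis holds. Normalize the generators $Q_l$ so that $\operatorname{tr}Q_l=n$, and put $p_l:=(\operatorname{tr}(\Gamma_iQ_l)/n)_{i=1}^q$. Then $\|p_l\|\le1$. Taking traces in $M(v)=\sum_l\beta_lQ_l$ against $I$ and against the $\Gamma_i$ gives $\sum_l\beta_l=1$ and $rv=\sum_l\beta_lp_l$. Hence $\rho\ge\nu(q,r)$, and Theorem 3.1 completes the proof. □

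Such matrices $\Gamma_i$ exist for every $q$, by the usual tensor product construction for Clifford algebras.

**Example 3.1** On the unit disc, consider
$$g(x,v):=(1+rv_1)x_1^2+2rv_2x_1x_2+(1-rv_1)x_2^2.$$
For $0<r<1$, the least number of second-order cones is $1+\lceil\pi/\arccos r\rceil$. It equals $4$ for $r=1/2$ and $24$ for $r=0.99$. For $r=1$, no finite number suffices, by Corollary 2.1. In this last case $\mathcal N$ is isomorphic to $\mathbb S^3_+$, and we recover Fawzi's theorem [8].

**The order of linear matrix inequalities.** When SOCP relaxations do not exist, one may still look for matrix inequalities of small order. Let $\omega$ be the least integer $r\ge1$ for which there are finitely many matrices $R_l\in\mathbb R^{r\times n}$ such that, for every $v\in\mathcal V$,
$$M(v)=\sum_lR_l^\top D_lR_l\quad\text{for some }D_l\in\mathbb S^r_+.\tag{8}$$
This is a coordinate-free version of the factor width [6], taken uniformly over the scenarios. Clearly $\omega\le n$. The equality $\omega=1$ means that $g$ is a convex separable quadratic in finitely many fixed linear forms, which may be linearly dependent.

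**Theorem 3.2 (Least order of matrix inequalities)** *Let $g$ be quadratic, and let $k\ge2$. Then, the following statements are equivalent:*

(i) *The pair $(g,\mathcal V)$ admits stable exact relaxations over some power of $\mathbb S^k_+$.*

(ii) *The set $\mathcal V$ is representable over some power of $\mathbb S^k_+$, and $\omega\le k-1$.*

*Proof* [(ii) ⇒ (i)] By (8) and Lemma 3.1, the cone $\mathcal N$ is described by $w\in\Lambda$, the equation $\sum_iw_iM^i=\sum_lR_l^\top D_lR_l$, and (7). The matrices in (7) have order $\omega+1\le k$, so Proposition 2.1 applies.

[(i) ⇒ (ii)] The assertion on $\mathcal V$ is part of Proposition 2.1. Fix $a\in U$. In (4), the terms with $A_l(a)=0$ vanish on $U$, and the terms with $A_l(a)\succ0$ have $B_l=0$.

For each remaining $l$, let the columns of $E_l$ and $Z_l$ be bases of the range and of the kernel of $A_l(a)$, respectively. Then $Z_l$ has at most $k-1$ columns. The condition $B_l\in\mathbb S^k_+\cap A_l(a)^\perp$ means that $B_l=Z_lC_lZ_l^\top$ with $C_l\succeq0$. Since $A_l$ has constant rank on $U$, the smooth map
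$$F_l(x):=A_l(x)E_l\big(E_l^\top A_l(x)E_l\big)^{-1/2}$$
satisfies $A_l=F_lF_l^\top$ near $a$.

Let $f_{lj}$ be the columns of $F_l$. We have $Z_l^\top f_{lj}(a)=0$, and so
$$Z_l^\top f_{lj}(a+h)=R_{lj}h+O(\|h\|^2).$$
The matrices $R_{lj}$ have at most $k-1$ rows and do not depend on $v$. For each $v\in\mathcal V$, the identity (4) now gives
$$h^\top M(v)h=\sum_{l,j}(R_{lj}h)^\top C_l(R_{lj}h)+O(\|h\|^3).$$
Hence $M(v)=\sum_{l,j}R_{lj}^\top C_lR_{lj}$, which shows that $\omega\le k-1$. □

The least order is $3$ in Example 2.1(a) with $\delta=0\ne\varepsilon$. Our last example shows that every larger order also occurs under ellipsoidal uncertainty.

**Example 3.2** Let $\mathcal V$ be the unit ball of $\mathbb R^q$, $q\ge3$. In the variables $x\in\mathbb R^q$ and $y=(y_{ij})_{i<j}$, consider
$$g(x,y,v):=\|x\|^2+\|y\|^2-2\sum_{i<j}y_{ij}(v_ix_j-v_jx_i).$$
We claim that the least order is $q+1$. By Theorem 3.2, it suffices to show that $\omega=q$. Lagrange's identity gives
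$$g=(v^\top x)^2+\sum_{i<j}(y_{ij}-v_ix_j+v_jx_i)^2+(1-\|v\|^2)\|x\|^2.$$
Each square involves either only $x$ or only three variables. So $g$ is convex for $v\in\mathcal V$, and $\omega\le q$.

For the reverse inequality, identify the linear form $\xi^\top x+\sum_{i<j}H_{ij}y_{ij}$ with the pair $(\xi,H)$, where $H$ is skew-symmetric. Put $\Phi(\xi,H):=(I+H)^{-1}\xi$. Suppose that (8) holds, and let $\|v\|=1$. Then $g(\cdot,\cdot,v)$ is a sum of squares of linear forms, each lying in the row space $Y_l$ of some $R_l$.

Since $g(v,0,v)=1$, one of these forms $(\xi,H)$ is nonzero at $(v,0)$, and we scale it so that $\xi^\top v=1$. This form vanishes at every zero of $g(\cdot,\cdot,v)$, in particular when $x\perp v$ and $y_{ij}=v_ix_j-v_jx_i$. Thus $(\xi-Hv)^\top x=0$ for all $x\perp v$. It follows that $\xi-Hv=v$, that is, $v=\Phi(\xi,H)$.

The unit sphere is therefore covered by the images under $\Phi$ of the semialgebraic sets
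$$Y_l':=\{\eta\in Y_l\mid\|\Phi(\eta)\|=1\}.$$
For $\xi\ne0$, the quantity $\|\Phi(s\xi,sH)\|^2=s^2\xi^\top(I+s^2HH^\top)^{-1}\xi$ is strictly increasing in $|s|$. So $Y_l'$ meets each line through the origin in at most two points, and $\dim Y_l'\le\dim Y_l-1$. Semialgebraic maps do not increase dimension [5], and the sphere has dimension $q-1$. Hence $\dim Y_l\ge q$ for some $l$, and $\omega\ge q$.

## 4 Conclusions

We have characterized the convex quadratic and convex separable polynomial constraints that admit stable exact SOCP relaxations for all choices of their affine terms. Besides the representability of the uncertainty set, the only requirement is that convexity persist on a surrounding polytope. For quadratic constraints under ellipsoidal uncertainty, separability is thus needed exactly in the part of the constraint that can lose strict convexity. For quadratic constraints, we have also found the least number of second-order cones and the least order of matrix inequalities.

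Two questions remain open. The first is to find a criterion for general convex polynomial constraints, which by Theorem 2.2 must differ from the polytope condition. The second is whether, for quadratic constraints under ellipsoidal uncertainty, the least order is bounded by a function of the dimension $q$ alone. Example 3.2 shows that such a bound would be at least $q+1$.
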